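# Learning Safe Control without a Safety Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Controllers that stay safe while learning are normally given a backup policy, a safe seed set, or a control barrier function known to be valid for the unknown system. We show that none of these is needed for analytic dynamics, a class that includes squared-exponential kernel models. Our controller knows the constraints, a bound on the dynamics and a margin $\epsilon$, and it sees inexact samples of one trajectory. With a good enough sensor, it stays safe forever from every state from which the true system can be kept safe with margin $\epsilon$. No controllability is assumed. We also determine the cost: in the worst case, $e^{\Theta(T)}\log^2(1/\epsilon)$ bits of sensor resolution are necessary and sufficient, where $T$ is a look-ahead time that is finite for every system. Among Denjoy–Carleman smoothness classes, such a controller exists exactly for the quasi-analytic ones. None exists for Matérn models.

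## 1. Introduction

A system with unknown dynamics must be operated before it can be learned, and operating it may be unsafe. The usual remedy is to assume that some safe behavior is known in advance (Berkenkamp et al., 2017; Koller et al., 2018; Vignola et al., 2026).

Capone et al. (2025) removed the backup controller. They observed that only finitely many measurements are informative, so fast sampling lets exploration finish before the state has moved far. However, their method must be given a control barrier function (CBF) that is valid for the unknown dynamics, an assumption they discuss among their limitations. A CBF says from which states failure can be avoided, which is a large part of what one wanted to learn.

We ask whether this last piece of safety knowledge can also be dropped. The difficulty is that a decision made now may be safe or unsafe because of the dynamics at states that have never been visited. Our contributions are:

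1. We give a controller for unknown analytic systems that needs no certificate and is safe on the whole robust viability kernel of the true system. After a short exploration phase, it intervenes only outside that kernel.
2. We prove matching bounds on the sensor. For accessible systems it needs $\Theta(\log^2(1/\epsilon))$ bits and, up to logarithms, a sampling period of order $\epsilon$. Under Gaussian state noise, the optimal sampling frequency is $\exp(\Theta(\log^2(1/\epsilon)))$.
3. We show that quasi-analyticity is the exact smoothness threshold for such guarantees.

Section 2 gives the setting and Section 3 the algorithm and theorems. Section 4 discusses limitations, Section 5 describes the example behind the lower bounds, and Section 6 reviews earlier work. Proofs are in the appendices.

## 2. Background and Problem Setting

The unknown system is
$$\dot x=F(x,u)=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad x(0)=x_0 .$$
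Inputs are measurable, with values in a known compact set $\mathcal U\subset[-1,1]^m$. The constraint set $\mathcal C\subset\mathbb R^n$ is known, compact and otherwise arbitrary. A trajectory is *safe* if it stays in $\mathcal C$ for all $t\ge0$.

We write $\mathbb B$ for the closed unit ball, $\mathcal C^r=\mathcal C+r\mathbb B$ and $J=(1+\operatorname{diam}\mathcal C)^n$. Throughout, $0<\epsilon<1/3$ and $\ell=\log(1/\epsilon)$.

At each time $j\Delta t$, the controller receives a reading $y$ with $|y-x(j\Delta t)|\le\eta$ and chooses the input signal for the next period. The errors may be adversarial. Derivatives are not measured and there are no resets. An arbitrary nominal controller proposes inputs in $\mathcal U$, which we would like to follow.

### 2.1. Safety through Certificates

**Definition 2.1.** A nonempty closed set $\mathcal K$ is an *$\epsilon$-certificate* for a model $G$ if $\mathcal K+\epsilon\mathbb B\subset\mathcal C$ and
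$$\min_{u\in\mathcal U}\langle y-q,\,G(q,u)\rangle\le-\epsilon|y-q|$$
whenever $y\notin\mathcal K$ and $q$ is a nearest point of $\mathcal K$ to $y$. The *robust viability kernel* $\mathcal V_\epsilon(G)$ is the union of all such sets.

This is the standard condition for robust controlled invariance (Cardaliaguet, 1996). The inequality holds for any closed set in which $\dot x=G(x,u)+d$ can be kept for every constant $|d|\le\epsilon$. To see this, take $d=\epsilon(y-q)/|y-q|$ and note that a trajectory from $q$ in $\mathcal K$ cannot get closer to $y$.

Robust CBFs give certificates. Suppose $\mathcal C=\{h\ge0\}$, where $h$ is $C^1$ and $L_h$-Lipschitz and $\sup_u\dot h\ge-\alpha(h)+\epsilon'$, as in Capone et al. (2025). If $\alpha(h_0)=\epsilon'/2$, then $\{h\ge h_0\}$ is a certificate with margin $\min\{h_0,\epsilon'/2\}/L_h$.

Our only safety assumption is $x_0\in\mathcal V_\epsilon(F)$. Thus a certificate exists, but the controller is not given one.

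### 2.2. Model Classes

Let $\mathcal A$ be the class of real control-affine fields whose coefficients extend holomorphically to $\Omega=\{z\in\mathbb C^n:\operatorname{dist}(z,\mathcal C)<6\}$, with $|f|+\sum_i|g_i|\le1$ there.

The constants 6 and 1 only fix the units of length and time. Every system that is analytic near $\mathcal C$ lies in $\mathcal A$ after rescaling. A norm bound in the reproducing kernel Hilbert space (RKHS) of $e^{-|x-x'|^2/2}$ determines such a rescaling, because its members are entire and satisfy $|\varphi(z)|\le\|\varphi\|e^{|\operatorname{Im}z|^2}$.

Next, let $M=(M_j)$ be a log-convex sequence with $M_0=M_1=1$. The Denjoy–Carleman class $\mathcal F_M$ consists of the fields that are smooth on $\Omega\cap\mathbb R^n$ and satisfy
$$\|D^jf\|+\sum_i\|D^jg_i\|\le j!\,M_j\qquad(j\ge0).$$

### 2.3. Look-Ahead Time

Let $\mathcal R_T$ be the set of states that $F$ can reach from $x_0$ within time $T$ without leaving $\mathcal C$, and let $\mathcal R_\infty=\bigcup_T\mathcal R_T$.

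**Definition 2.2.** The *look-ahead time* $T_\epsilon$ is the least integer $T\ge1$ such that $\mathcal R_\infty\subset\mathcal R_T+\frac{\epsilon}{32}\mathbb B$.

It is always finite, since the bounded set $\mathcal R_\infty$ contains a finite $\epsilon/32$-net. It may grow as $\epsilon\to0$, but the following optional property removes it from our bounds.

**Definition 2.3.** The system is *$r$-accessible* if, for every $x\in\mathcal C$, the set reachable from $x$ within unit time, ignoring the constraint, contains a ball of radius $r$.

## 3. Safe Control Through Short-Time Exploration

The algorithm uses a model class $\mathcal F$, a threshold $a>0$ and an integer $k\ge2$. Its data are triples $(x_i,u_i,v_i)$, where $v_i$ estimates $F(x_i,u_i)$. The consistent models and the uncertainty are
$$\mathcal G=\{G\in\mathcal F:\ |G(x_i,u_i)-v_i|\le a^2\ \ \forall i\},$$
$$\sigma(x,u)=\sup\{|\Phi(x,u)|:\ \Phi\in\mathcal F,\ |\Phi(x_i,u_i)|\le a^2\ \ \forall i\}.$$
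We put $\sigma(x)=\max_u\sigma(x,u)$. Our classes are convex and symmetric, so
$$|G(x,u)-G'(x,u)|\le2\sigma(x)\qquad\text{for all }G,G'\in\mathcal G.\tag{1}$$

**Algorithm 1.** Here $y$ always denotes the latest reading.

1. Apply any input for one period.
2. *Explore.* Repeat the following round, with time measured from its start.
   - Pick any $G\in\mathcal G$. If $\sigma<a$ at every state that $G$ can reach from $y$ within time $\Delta t$, go to Step 3.
   - Otherwise take an input that steers $G$ from $y$ into $\{\sigma\ge a\}$ within time $\Delta t$. Let $t$ be the first hitting time and $z$ the point hit. Pick $u^*$ with $\sigma(z,u^*)\ge a$.
   - Apply that input until time $t$, then hold $u^*$ until time $k\Delta t$.
   - Interpolate the readings at $\Delta t,\dots,k\Delta t$ by a polynomial $p$ of degree less than $k$. Add $(p(t),u^*,p'(t))$ to the data.
3. *Filter.* Let $d(\cdot)$ be the distance to the optimistic kernel $\bigcup_{G\in\mathcal G}\mathcal V_\epsilon(G)$. In each period:
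   - If $d(y)\le\epsilon/8$, apply the nominal input.
   - Otherwise apply an input that steers some $G\in\mathcal G$, in one period, from $y$ to a point $z$ with $d(z)\le d(y)-\epsilon\Delta t/2$.

**Theorem 3.1.** *There are constants $C_0=C_0(n,m)$ and $C_1=C_1(m,\mathcal C,r)$ with the following property. Let $F\in\mathcal A$ and $x_0\in\mathcal V_\epsilon(F)$. Let $b$ be an integer such that either*

*(i) $b\ge C_0\,J\,8^{T_\epsilon}\log^2(1/\epsilon)$, or*

*(ii) $F$ is $r$-accessible and $b\ge C_1\log^2(1/\epsilon)$.*

*Run Algorithm 1 with*
$$\mathcal F=\mathcal A,\qquad k=b,\qquad a=2^{-b},\qquad\Delta t=\epsilon\,b^{-(n+2)},\qquad\eta=64^{-b}.$$
*Then the trajectory is safe for every nominal controller and every sequence of reading errors. Exploration ends by time $\epsilon/64$. Afterward, the nominal input is applied unchanged in every period that starts in $\mathcal V_\epsilon(F)$.*

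The proof is in Appendix A. Exploration stops once the model is accurate on the states reachable in one period. This set is tiny and may have empty interior. However, any long maneuver can be compressed in time until it fits into one period, and its endpoint depends analytically on the compression factor. Accuracy on compressed maneuvers therefore carries over to the original ones. All consistent models then nearly agree wherever the system can go, so it is safe to trust the most optimistic one.

Averaging extends the result to statistical noise.

**Corollary 3.2.** *In Theorem 3.1, suppose instead that the state is read at frequency $\nu$, with independent errors whose coordinates are centered and 1-sub-Gaussian. Let $H\ge1$ and $0<\delta<1$. If*
$$\nu\ge32n\,\eta^{-3}\log\frac{2nH}{\delta\Delta t},$$
*then Algorithm 1, run on averaged readings, stays in $\mathcal C$ on $[0,H]$ with probability at least $1-\delta$.*

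The next theorem gives the corresponding lower bounds.

**Theorem 3.3.** *For each integer $P\ge10$ there are a set $\mathcal C\subset\mathbb R^2$ of diameter $O(P)$, a set $\mathcal U\subset[-1,1]^2$ and a state $x_0$ with the following property. In each case below there are two systems $F^\pm$, both with $x_0\in\mathcal V_\epsilon(F^\pm)$ and $T_\epsilon\le70P$. Every controller, even a randomized one that knows the pair, leaves $\mathcal C$ by time $70P$ with probability at least $1/3$ under one of them.*

*(a) $\epsilon\le(10P)^{-6}$, the systems lie in $\mathcal A$ and are $r$-accessible for an absolute constant $r$, the period $\Delta t$ is arbitrary, and the errors are adversarial with*
$$\eta\ge\eta_*:=\exp\!\big(-\tfrac1{40}e^{P/4}\log^2(1/\epsilon)\big).$$
*The same holds for independent standard Gaussian errors at any frequency $\nu\le1/\eta_*$.*

*In the remaining cases $P=10$ and $\epsilon$ is sufficiently small.*

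*(b) The systems lie in $\mathcal A$ and are $r$-accessible, the readings are exact, and $\Delta t\ge2\cdot10^6\epsilon$.*

*(c) The systems differ from a known prior model by functions of squared-exponential RKHS norm at most 1, and $\eta\ge\exp(-c\,\ell^2/\log\ell)$ for an absolute constant $c>0$.*

*(d) The systems differ from a known prior model by functions of norm at most 1 in any given Matérn RKHS, and the state is observed exactly and continuously.*

Consider all systems in $\mathcal A$ on these sets with look-ahead time at most $T=70P$. For small $\epsilon$, the required resolution $\log(1/\eta)$ lies between $\frac1{40}e^{T/280}\ell^2$ and $O(T^28^T\ell^2)$. It is therefore $e^{\Theta(T)}\log^2(1/\epsilon)$.

Part (d) shows that finite smoothness cannot replace a certificate. The exact threshold is as follows.

**Theorem 3.4.** *The following statements are equivalent.*

*(a) $M$ is quasi-analytic, that is, $\sum_j\frac{M_j}{(j+1)M_{j+1}}=\infty$.*

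*(b) For all $\mathcal C,\mathcal U,\epsilon,T$ there are $\Delta t,\eta>0$ and one controller that is safe for every $F\in\mathcal F_M$ and every $x_0\in\mathcal V_\epsilon(F)$ with $T_\epsilon\le T$.*

*Under (a), Algorithm 1 is such a controller.*

Theorems 3.3 and 3.4 are proved in Appendices B and C.

## 4. Discussion and Limitations

With a known CBF, the kernel mainly affects how fast one must sample. Without one, the kernel decides whether safety can be guaranteed at all. For the squared-exponential kernel, our two bounds on the resolution differ by a factor $\log\log(1/\epsilon)$.

The results concern information, and we make no claim of computational efficiency. Algorithm 1 solves reachability and viability problems over a set of models. Certifying a given $b$ in advance also requires a bound on $T_\epsilon$ or $r$, although increasing $b$ always preserves the guarantee.

The required precision is high, and Theorem 3.3 shows that this is inherent in the problem. We also assume no process disturbance. The two systems in Theorem 3.3(a) differ by at most $\eta_*$ on the states visited before the decisive moment, so an unknown disturbance of that size could hide the difference too.

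## 5. Example: A Vehicle in a Crosswind

A vehicle starts at the origin and approaches a wall with a corridor at each end. Let $\kappa=1/10$, $\beta(x_1)=(x_1+2P)/(4P)$, and
$$\mathcal C=\big([-1,7P]\times[-P-1,P+1]\big)\setminus\{x_1>P,\ |x_2|<P\},$$
$$\mathcal U=\{u:\ u_2\ge0,\ |u_1|+u_2\le1\}.$$
The two systems are
$$F^\pm:\qquad\dot x_1=\kappa\big(1-\beta(x_1)u_2\big),\qquad\dot x_2=\kappa\big(u_1\pm w(x)(1-u_2)\big).\tag{2}$$
Here $u_1$ steers, $u_2$ brakes and $w\ge0$ is the wind. The brake cannot stop the vehicle before the wall, and only the downwind corridor is reachable. The vehicle must therefore choose a side early.

**Lemma 5.1.** *Let $w$ be Lipschitz. Suppose that, on $\mathcal C$, we have $0\le w\le1/2$, that $w\le\bar w\le1/16$ for $x_1\le P$, and that $w\ge200P\epsilon$ for $P-2\le x_1\le P-1$. Then $0\in\mathcal V_\epsilon(F^\pm)$ and $T_\epsilon\le70P$. Moreover, every input that keeps $F^\pm$ in $\mathcal C$ until time $70P$ satisfies*
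$$\pm\int_0^{t_*}u_1\,dt>0,\qquad t_*=80P\bar w.\tag{3}$$

Each lower bound uses a wind whose sign cannot be detected by time $t_*$.

## 6. Related Work

### 6.1. Safe Control with Learning on the Fly

The closest work is Capone et al. (2025), from which we take the idea that finitely many informative samples cost little time. They are given a CBF (Ames et al., 2017) and exact states. Ornik et al. (2020) learn local dynamics by fast probing and then act greedily on a given objective. Mesbah and Verginis (2026) learn a differential inclusion along one trajectory and require a given barrier to be valid for it. Heim et al. (2019) learn viable sets but allow failures while doing so. We know of no earlier guarantee on the full robust viability kernel of an unknown nonparametric system, nor of the corresponding lower bounds.

Several tools are borrowed. The set $\mathcal G$ is a set-membership estimate (Milanese and Novara, 2004). The stopping rule follows the explore-or-exploit argument of Kearns and Singh (2002), and the bound on the number of rounds is an eluder-dimension argument (Russo and Van Roy, 2013). The filter uses extremal aiming (Krasovskii and Subbotin, 1988). Hidden bumps are a known obstacle for Matérn kernels in safe optimization (Losalka and Scarlett, 2022).

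### 6.2. Analytic Systems and Continuation

Sussmann (1979) showed that analytic systems have universal distinguishing inputs. Boullé et al. (2026) and Musavi et al. (2026) identify analytic systems with finitely many unknown coefficients from one experiment, without safety constraints.

Chains of three-ball inequalities are standard for elliptic equations (Alessandrini et al., 2009). Lemma A.4 is an analogue for reachable sets. Trefethen (2020) describes the exponential loss of digits in analytic continuation along a strip, which is the effect behind the factor $e^{P/4}$ in Theorem 3.3.

## 7. Conclusion

For analytic dynamics, a learner with a good enough sensor can be safe whenever a certificate exists, without being told one. The price is a resolution of order $\log^2(1/\epsilon)$ bits. In non-quasi-analytic classes no sensor suffices. Efficient implementations for structured model classes remain open.

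## A. Proof of Theorem 3.1

We first show that the filter is safe if $\sigma$ is small on $\mathcal R_\infty$. We then show that exploration makes $\sigma$ very small on a one-period reachable set, and finally propagate that bound.

Unless stated otherwise, $\mathcal F$ is $\mathcal A$ or $\mathcal F_M$, with $F\in\mathcal F$ and $x_0\in\mathcal V_\epsilon(F)$. Every $G\in\mathcal F$ satisfies $|G|\le1$ and $\|\partial_xG\|\le1$ on $\mathcal C^5\times\mathcal U$. For $\mathcal A$ this is Cauchy's estimate. Hence $\sigma$ is continuous, and 1-Lipschitz in $x$ along segments in $\mathcal C^5$. All segments used below lie in that set. Let $\tau$ be the time at which exploration ends.

### Safety under an Accurate Model

**Lemma A.1.** *Suppose $\Delta t\le\epsilon/16$, $\eta\le\epsilon\Delta t/16$ and $\tau\le\epsilon/4$. Suppose also that, at time $\tau$, we have $F\in\mathcal G$ and $\sigma\le\epsilon/16$ on $\mathcal R_\infty$. Then Step 3 is always feasible, the trajectory is safe, and Step 3 applies the nominal input in every period that starts in $\mathcal V_\epsilon(F)$.*

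*Proof.* Since $F\in\mathcal G$, the function $d$ vanishes on $\mathcal V_\epsilon(F)$. This gives the last claim, and also $d(x(t))\le\epsilon/4$ for $t\le\tau$. Note that $d(x)<\epsilon$ implies $x\in\mathcal C$.

We show by induction that $d\le\epsilon/4$ at all later sampling times. Let $x$ and $x^+$ be the states at the start and end of a period, with $d(x)\le\epsilon/4$. During the period $d<\epsilon$, so the trajectory stays in $\mathcal C$ and hence in $\mathcal R_\infty$.

If $d(y)\le\epsilon/8$, then $d(x^+)\le\epsilon/8+\eta+\Delta t\le\epsilon/4$.

Otherwise, choose $G\in\mathcal G$ and an $\epsilon$-certificate $\mathcal K$ for $G$ with
$$\operatorname{dist}(y,\mathcal K)\le d(y)+\epsilon\Delta t/20\le\epsilon/3.$$
For one period, every $G$-trajectory from $y$ has distance to $\mathcal K$ between $\epsilon/16$ and $0.4\epsilon$. At such a point $z$, with nearest point $q\in\mathcal K$, Definition 2.1 and the Lipschitz bound give $u$ with
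$$\langle z-q,G(z,u)\rangle\le-0.6\,\epsilon\,|z-q|.$$
Holding $u$ for a time $h$ lowers the distance to $\mathcal K$ by at least $0.6\epsilon h-O(h^2/\epsilon)$. Repeating this with small $h$ lowers it by at least $0.55\epsilon\Delta t$ over the period. So Step 3 is feasible.

Now take whichever model $G$ and input Step 3 selects, with endpoint $z$. By (1), $|F-G|\le\epsilon/8$ along the true trajectory. Grönwall's inequality gives $|x^+-z|\le(\eta+\epsilon\Delta t/8)e^{\Delta t}\le\epsilon\Delta t/4$. Therefore
$$d(x^+)\le d(x)+\eta-\epsilon\Delta t/2+\epsilon\Delta t/4\le d(x).\qquad\blacksquare$$

### Local Accuracy Through Exploration

**Lemma A.2.** *Assume the following.*

- *(E1) $\Delta t\le\epsilon/16$ and $\eta\le\min\{a,\epsilon\Delta t\}/16$.*
- *(E2) Up to time $k\Delta t$, every constant-input trajectory starting in $\mathcal C$ is within $\rho$ of its Taylor polynomial of degree $k-1$, where $4^k(\eta+\rho)\le a^2\Delta t/2$.*
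- *(E3) There is a map $\phi:\mathcal C^1\times\mathcal U\to\mathbb R^D$, with $|\phi|\le1$ and $9D+1\le1/(256a)$, such that for all $\Phi\in\mathcal F$ and unit vectors $e$, the function $\langle e,\Phi\rangle$ is uniformly within $a^2$ of some $\langle c,\phi\rangle$ with $|c|\le a^{-2}$.*
- *(E4) $\bar\tau:=(9D+2)k\Delta t\le\epsilon/64$.*

*Then $F\in\mathcal G$ throughout and $\tau\le\bar\tau$. At time $\tau$, we have $\sigma\le2a$ at every state that $F$ can reach from $x(\tau)$ within time $\Delta t$.*

*Proof.* By (E4), the state stays in $x_0+\frac\epsilon{64}\mathbb B\subset\mathcal C$ during the first $9D+1$ rounds. Consider one of them, and assume inductively that $F\in\mathcal G$ at its start.

*Tracking.* Let an input drive $G$ from $y$ along $z(\cdot)$, with $\sigma(z(s))<a$ for $s<t$, where $t\le\Delta t$. By (1) and Grönwall's inequality, the true trajectory under that input satisfies
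$$|x(t)-z(t)|\le(\eta+2a\Delta t)e^{\Delta t}\le a/4.\tag{4}$$
If the algorithm stops exploring, (4) applies to every input. This gives the last claim.

*Consistency.* Otherwise the input is constant on $[t,k\Delta t]$. Let $Q$ be the Taylor polynomial of degree $k-1$ of this arc at $t$. Then $|p-Q|\le\eta+\rho$ at the $k$ nodes. On the complex disc $|s|\le2\Delta t$, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{j=1}^k\frac{\prod_{i\ne j}(i+2)}{(j-1)!\,(k-j)!}\le\binom{k+2}{3}2^{k-1}\le4^k.$$
By (E2) and Cauchy's estimate on the disc of radius $\Delta t$ about $t$,
$$|p(t)-x(t)|\le a^2/2,\qquad|p'(t)-F(x(t),u^*)|\le a^2/2.$$
Hence $F$ is consistent with the new triple. Together with (4), the first bound also gives $\sigma(p(t),u^*)\ge a/2$ before the update.

*Counting.* Suppose $N=9D+1$ triples are collected. Put $\phi_i=\phi(x_i,u_i)$ and $\Lambda_j=a^8I+\sum_{i\le j}\phi_i\phi_i^\top$. For each $j\le N$, some function $\langle e,\Phi\rangle$ is at least $a/4$ at the $j$th data point and at most $a^2$ in modulus at the earlier ones. Its coefficient vector from (E3) satisfies
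$$\langle c,\phi_j\rangle\ge a/8,\qquad c^\top\Lambda_{j-1}c\le4ja^4.$$
By Cauchy–Schwarz, $\phi_j^\top\Lambda_{j-1}^{-1}\phi_j\ge1/(256ja^2)\ge1/a$. So each triple multiplies the determinant by at least $1/a$, and
$$a^{-N}\le\det(a^{-8}\Lambda_N)\le(1+Na^{-8})^D\le a^{-9D}.$$
This contradicts $N>9D$. $\blacksquare$

### Propagating Accuracy Along Reachable Sets

Let $\theta(\delta)=1/(2\log(8e/\delta))$, so that $\theta(1)>1/7$. The next lemma is a case of the classical two-constants theorem.

**Lemma A.3.** *Let $\psi$ be holomorphic and bounded by 1 on $\{|s|<4\}$, and let $\delta,\mu\in(0,1]$. If $|\psi|\le\mu$ on $[0,\delta]$, then $|\psi|\le\mu^{\theta(\delta)}$ on $[0,2]$.*

*Proof.* The potential
$$W(s)=\frac1\delta\int_0^\delta\log\left|\frac{16-st}{4(s-t)}\right|dt$$
is continuous on the closed disc, harmonic off $[0,\delta]$ and zero on the boundary circle. On $[0,\delta]$ it is at most $\log4+1+\log(2/\delta)=\log(8e/\delta)$. On $[0,2]$ it is at least $\log(14/8)>1/2$. The maximum principle on the slit disc gives $\log|\psi|\le W\log\mu/\log(8e/\delta)$. $\blacksquare$

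For $\Phi\in\mathcal F$, let $S_\Phi(x,t)$ be the supremum of $|\Phi(z,u)|$ over $u\in\mathcal U$ and all $z$ that $F$ can reach from $x$ within time $t$, ignoring the constraint.

**Lemma A.4.** *If $F,\Phi\in\mathcal A$, $x\in\mathcal C^1$ and $0<\delta\le1$, then*
$$S_\Phi(x,2)\le S_\Phi(x,\delta)^{\theta(\delta)}.\tag{5}$$
*Moreover, along any trajectory from $x$ of duration at most $T$ that stays in $\mathcal C^1$,*
$$\max_u|\Phi(x(t),u)|\le S_\Phi(x,\delta)^{7^{-T}\theta(\delta)}.\tag{6}$$

*Proof.* Fix an input $v:[0,1]\to\mathcal U$, a value $u\in\mathcal U$ and a real unit vector $e$. Define
$$\dot\xi_s=s\,F(\xi_s,v(t)),\qquad\xi_s(0)=x,\qquad\psi(s)=e^\top\Phi(\xi_s(1),u).\tag{7}$$
For complex $|s|<4$, the solution stays within distance $|s|$ of $x$, hence in $\Omega$, and depends holomorphically on $s$. So $\psi$ is holomorphic and bounded by 1.

For real $s>0$, the point $\xi_s(1)$ is the state reached at time $s$ under the admissible input $v(\cdot/s)$. Thus $|\psi|\le S_\Phi(x,\delta)$ on $[0,\delta]$. Conversely, every state reachable within time 2 equals $\xi_s(1)$ for some $v$ and some $s\in[0,2]$. Lemma A.3 now gives (5).

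Along a trajectory in $\mathcal C^1$, (5) with $\delta=1$ yields
$$S_\Phi(x(j+1),1)\le S_\Phi(x(j),2)\le S_\Phi(x(j),1)^{1/7}.$$
Start from $S_\Phi(x,1)\le S_\Phi(x,\delta)^{\theta(\delta)}$ and iterate at most $T$ times to obtain (6). $\blacksquare$

**Lemma A.5.** *Let $T\ge T_\epsilon$ and $\tau\le e^{-T}\epsilon/64$. Suppose $\sigma\le\epsilon/64$ along every trajectory from $x(\tau)$ of duration at most $T$ that stays in $\mathcal C^1$. Then $\sigma\le\epsilon/16$ on $\mathcal R_\infty$.*

*Proof.* Take an input that steers $x_0$ to $z\in\mathcal R_T$ inside $\mathcal C$, and apply it from $x(\tau)$. The two trajectories stay within $e^T\tau\le\epsilon/64$ of each other. So the second stays in $\mathcal C^1$, and $\sigma(z)\le\epsilon/32$. Now use Definition 2.2 and the Lipschitz bound on $\sigma$. $\blacksquare$

*Proof of Theorem 3.1.* Put $T=T_\epsilon$ in case (i). In case (ii), put $T=1$ and take $C_1\ge8C_0J$. In both cases $b\ge C_0J8^T\ell^2$. Implied constants depend only on $n$ and $m$, and $C_0$ is taken large.

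We check the conditions of Lemma A.2. Since $\epsilon\ge e^{-\sqrt b}$, we have $\Delta t\ge4^{1-b}$, and (E1) holds.

A constant-input trajectory extends holomorphically to $|t|\le1$ and moves by at most 1 there. So we may take $\rho=2(b\Delta t)^b$. Using $b\Delta t\le1/64$,
$$4^b\eta=16^{-b}\le a^2\Delta t/4,\qquad4^b\rho\le128\,b\,16^{-b}\Delta t\le a^2\Delta t/4.$$
This is (E2).

For (E3), split $\mathcal C^1$ into $O(J)$ cells, each within sup-norm distance $1/(2\sqrt n)$ of a center $x_c\in\mathcal C^1$. Expand $\langle e,f\rangle$ and $\langle e,g_i\rangle$ in monomials of $\sqrt n(x-x_c)$. By Cauchy's estimate, all coefficients are at most 1 in modulus. Truncating at degree $2b+O(1)$ in each variable therefore gives total error at most $4^{-b}=a^2$ on the cell.

Let $\phi$ list these monomials, multiplied by the cell indicators and by $1,u_1,\dots,u_m$, and divided by $\sqrt D$, where $D$ is their number. Then $|\phi|\le1$, $|c|\le D$ and $D=O(Jb^n)=O(b^{n+1})$. So (E3) holds.

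Finally, $\bar\tau=O(J\epsilon/b)\le e^{-T}\epsilon/64$, which gives (E4).

By Lemma A.2, every $\Phi$ in the supremum defining the final $\sigma$ satisfies $S_\Phi(x(\tau),\Delta t)\le2^{1-b}$. By Lemma A.1, it remains to show that $\sigma\le\epsilon/16$ on $\mathcal R_\infty$.

*Case (i).* By (6) and Lemma A.5, it suffices that
$$(b-1)\log2\ge2\cdot7^T\log(8e\,b^{n+2}/\epsilon)\,\log(64/\epsilon).$$
The right side is $O(7^T\ell^2+7^T\ell\log b)$. We have $7^T\ell^2\le b/C_0$ and $7^T\ell\le(8^T\ell^2)^{0.94}\le b^{0.94}$. So the inequality holds for large $C_0$.

*Case (ii).* By (5) and accessibility, $|\Phi|\le\zeta:=2^{(1-b)\theta(\Delta t)}$ on a ball of radius $r$ whose center is within distance 1 of $x(\tau)$. Apply Lemma A.3 along each line through that center. This gives $|\Phi|\le\zeta^{\theta(r)}$ on $x(\tau)+\mathbb B$. In the same way, a bound $\mu$ on $z+\mathbb B$, for $z\in\mathcal C$, gives the bound $\mu^{1/7}$ on $z+2\mathbb B$.

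The set $\mathcal R_\infty$ is connected and contains $x(\tau)$. Each of its points is therefore joined to $x(\tau)$ by a chain in $\mathcal R_\infty$ with steps of length at most 1. In a shortest chain, nonconsecutive points are more than 1 apart, so there are $O(J)$ steps. Hence $\sigma\le\zeta^{\gamma}$ on $\mathcal R_\infty$, where $\gamma>0$ depends only on $r$ and $\mathcal C$. This is at most $\epsilon/16$ once $\gamma b$ exceeds a constant times $\ell(\ell+\log b)$, which holds for large $C_1$. $\blacksquare$

*Proof of Corollary 3.2.* For $j\ge1$, use the mean of the raw readings in $[j\Delta t-\eta/2,\,j\Delta t]$. The algorithm needs no reading at time 0. Motion contributes an error of at most $\eta/2$. There are at least $\nu\eta/4$ raw readings, so the mean noise exceeds $\eta/2$ in norm with probability at most $2n\exp(-\nu\eta^3/(32n))\le\delta\Delta t/H$. Take a union bound over the at most $H/\Delta t$ sampling times and apply Theorem 3.1. $\blacksquare$

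## B. Proof of Theorem 3.3

*Proof of Lemma 5.1.* By symmetry it suffices to treat $F^+$.

*Certificate.* Let $\lambda=40\epsilon$. Call $u$ *interior* if $u_2\ge\lambda$ and $|u_1|+u_2\le1-\lambda$. At points of $\mathcal C$ with $x_1\ge0$ we have $\beta\ge1/2$. By (2), any change of velocity of norm at most $\epsilon$ is then produced by changing each $u_i$ by at most $20\epsilon$. So $F^+(x,u)+\epsilon\mathbb B\subset F^+(x,\mathcal U)$ for interior $u$.

From the origin, apply $u=(1-2\lambda,\lambda)$. Then $dx_2/dx_1\ge1-2\lambda+w/2$. Since
$$(P-\epsilon)(1-2\lambda)+100P\epsilon\ge P+\epsilon,$$
the trajectory reaches $x_2=P+\epsilon$ while $x_1\le P-\epsilon$. From there, apply $u=(-w/2,1/2)$. Then $x_2$ stays constant and $x_1$ tends to the equilibrium $6P$. Both inputs are interior.

Let $\mathcal K$ be the closure of this trajectory. Then $\mathcal K+\epsilon\mathbb B\subset\mathcal C$. If $q\in\mathcal K$ is nearest to $y\notin\mathcal K$, the forward velocity $v$ at $q$ satisfies $\langle y-q,v\rangle\le0$, with $v=0$ at the limit point. The velocity $v-\epsilon(y-q)/|y-q|$ is available at $q$, so $\mathcal K$ is an $\epsilon$-certificate.

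*Early commitment.* Consider a trajectory in $\mathcal C$. While $x_1\le P$, we have $\beta\le3/4$, so $\kappa/4\le\dot x_1\le\kappa$ and $\dot x_1\ge\kappa(1-u_2)$. Hence
$$-(1-w)\dot x_1\le\dot x_2\le(1+w)\dot x_1.$$
The line $x_1=P$ is crossed by time $40P$, and staying in $\mathcal C$ requires $|x_2|\ge P$ at the crossing. The left inequality excludes $x_2\le-P$, because $w>0$ on a strip. So $x_2\ge P$ there, and the right inequality gives $x_2\ge x_1-P\bar w$ at all earlier times.

At time $t_*$ we have $2P\bar w\le x_1\le8P\bar w\le P/2$. Thus $x_2(t_*)\ge P\bar w$. The wind contributes at most $\kappa t_*\bar w\le P\bar w/2$ to $x_2(t_*)$, which proves (3).

*Look-ahead time.* For $x_1\le P+1$ we have $\dot x_1\ge\kappa/5$. A trajectory therefore leaves that region by time $55P$ and never returns. All other points of $\mathcal R_\infty$ lie in the upper corridor. Each is reached by time $70P$ with $u_2=0$: follow the diagonal $x_2=x_1$ to the required height, then move horizontally. $\blacksquare$

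*Proof of Theorem 3.3.* The two events in (3) are disjoint. Suppose the laws of the input on $[0,t_*]$ under $F^+$ and $F^-$ are within total variation distance $1/3$. Then one of the two failure probabilities is at least $1/3$. We verify this condition in each case. Note that $0\le x_1\le8P\bar w$ on $[0,t_*]$ under every input.

If $w$ is holomorphic with $|w|\le1/2$ on $\Omega$, then $F^\pm\in\mathcal A$, because $|\beta|\le2.4$ there. Such systems are $r$-accessible for an absolute $r$. Indeed, $\beta\ge0.45$ on $\mathcal C^1$, so $F^\pm(x,\mathcal U)$ contains a ball of absolute radius about the 1-Lipschitz function $F^\pm(x,(0,1/2))$. Short straight segments from $x$ with velocities in the concentric ball of half the radius are therefore trajectories.

**(a)** Let $\gamma(s)=-\log\tanh(s/8)=2\operatorname{artanh}(e^{-s/4})$. For $s\ge8$, we have $2e^{-s/4}\le\gamma(s)\le2.1e^{-s/4}$. In particular, $\gamma(P-2)\le2\gamma(P)$. Let $N$ be the least even integer with $N\gamma(P)\ge\ell/3$, and put
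$$w(x)=\tfrac12\tanh(x_1/8)^N,\qquad\bar w=\epsilon^{1/3}.$$
Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, we have $|w|\le1/2$ on $\Omega$. Also $w\le\bar w$ for $|x_1|\le P$. On the strip $P-2\le x_1\le P-1$,
$$w\ge\tfrac12e^{-2N\gamma(P)}\ge\epsilon^{2/3}/5\ge200P\epsilon.$$
So Lemma 5.1 applies, with $t_*<1$.

Since $N\ge\ell e^{P/4}/6.3$, up to time $t_*$ we have
$$w\le(P\bar w)^N\le\epsilon^{N/6}\le\eta_*.$$
The wind does not affect $x_1$. Hence, under any input, both trajectories stay within $\eta_*$ of the wind-free trajectory on $[0,t_*]$. If $\eta\ge\eta_*$, the sensor may report the wind-free trajectory, and the two input laws coincide.

With Gaussian errors, the chain rule bounds the Kullback–Leibler divergence between the two histories by $\nu t_*(2\eta_*)^2/2\le2\eta_*$. By Pinsker's inequality, the total variation distance is at most $\sqrt{\eta_*}<1/3$.

**(b)** Take $w\equiv\bar w=2000\epsilon$. Then $t_*=1.6\cdot10^6\epsilon<\Delta t$, so the input on $[0,t_*]$ is chosen before any informative reading.

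**(c)** The functions $x_1^ix_2^je^{-|x|^2/2}/\sqrt{i!\,j!}$ form an orthonormal basis of the squared-exponential RKHS (Steinwart et al., 2006). Take the wind-free system as the prior model, and put
$$w(x)=\tfrac12e^{-36}\,x_1^Ne^{-|x|^2/2}/\sqrt{N!},\qquad\bar w=\epsilon^{1/3},$$
where $N$ is the least even integer with $10^N/\sqrt{N!}\le\bar w$. Then $N=\Theta(\ell/\log\ell)$. By minimality of $N$, we have $w\ge\epsilon^{1/3+o(1)}$ on the part of $\mathcal C$ with $8\le x_1\le9$. So Lemma 5.1 applies for small $\epsilon$. Up to time $t_*$,
$$w\le(80\epsilon^{1/3})^N\le\exp(-c\,\ell^2/\log\ell).$$
Conclude as in (a).

**(d)** A Matérn RKHS is a Sobolev space, so it contains all smooth compactly supported functions. Take such a function $w\ge0$ that vanishes for $x_1\le P/2$ and is positive on the part of $\mathcal C$ with $P-2\le x_1\le P-1$. Scale it to have norm at most 1 and values at most $\bar w=1/16$. Lemma 5.1 applies for small $\epsilon$. Under any input, the two trajectories coincide on $[0,t_*]$. $\blacksquare$

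## C. Proof of Theorem 3.4

We use the Denjoy–Carleman theorem (Hörmander, 1990, §1.3). Consider smooth functions of one variable with $|\psi^{(j)}|\le A^{j+1}j!\,M_j$ for some $A$ and all $j$. If the series in (a) diverges, any such function on an interval that vanishes to infinite order at a point is zero. If the series converges, there is such a function on $\mathbb R$ that is nonnegative, nonzero and compactly supported.

**Necessity.** Suppose the series converges, and take such a compactly supported function. Dilate it and multiply it by a small constant, so that it is positive on a closed unit interval, is at most $1/16$, and has derivatives bounded by $j!\,M_j$. For large $P$, a translate $w(x_1)$ vanishes for $x_1\le P/2$ and is positive on $[P-2,P-1]$. Then $F^\pm\in\mathcal F_M$, and the argument for Theorem 3.3(d) refutes (b).

**Sufficiency.** We need a replacement for (5). The first step is a uniform version of the known stability of these classes under flows (Komatsu, 1980).

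**Lemma C.1.** *For $F,\Phi\in\mathcal F_M$ and $x\in\mathcal C^1$, the function $\psi$ in (7) satisfies $|\psi^{(j)}|\le e^{4j}j!\,M_j$ on $[0,2]$.*

*Proof.* The case $j=0$ is clear. Fix $j\ge1$ and $s\in[0,2]$. Let $R=M_j^{-1/(j-1)}$, with $R=1$ if $j=1$. Log-convexity gives $R\le1$ and $M_i\le R^{1-i}$ for $1\le i\le j$. Up to order $j$, the Taylor coefficients in $x$ of $F$ and $\Phi$, at any point, are thus bounded in norm by those of
$$H(X)=1+\frac{X}{1-X/R}.$$
Let $c_i(t)$ be the $i$th Taylor coefficient in $h$ of $\xi_{s+h}(t)-\xi_s(t)$, and put $Y=\sum_{i=1}^j|c_i|h^i$. By the chain rule, for $i\le j$, $|\dot c_i|$ is at most the coefficient of $h^i$ in $2(H(Y)-1)+hH(Y)$. That coefficient is $2|c_i|$ plus a polynomial with nonnegative coefficients in $|c_1|,\dots,|c_{i-1}|$. By induction and Grönwall's inequality, $|c_i|$ is at most the $i$th coefficient of the solution of
$$\dot X=2(H(X)-1)+hH(X),\qquad X(0)=0.$$

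Let $h$ be complex with $|h|\le e^{-4}R$. While $|X|\le R/2$, we have $|\dot X|\le4|X|+2|h|$. Hence $|X|\le|h|(e^4-1)/2<R/2$ on $[0,1]$. So $H(X(1))-1$ is holomorphic in $h$ and bounded by $R$. Its $j$th coefficient bounds $|\psi^{(j)}(s)|/j!$, and by Cauchy's estimate it is at most $R(e^4/R)^j=e^{4j}M_j$. $\blacksquare$

**Lemma C.2.** *Let $M$ be quasi-analytic. For each $\zeta>0$ there is an integer $N\ge1$ such that, for all $F,\Phi\in\mathcal F_M$, $x\in\mathcal C^1$ and $0<\delta\le1/2$,*
$$S_\Phi(x,\delta)\le\delta^N\quad\Longrightarrow\quad S_\Phi(x,2)\le\zeta.$$

*Proof.* Otherwise, for each $N$ there are $\delta_N\le1/2$ and a function $\psi_N$ of the form (7) with $|\psi_N|\le\delta_N^N$ on $[0,\delta_N]$ and $\max_{[0,2]}|\psi_N|>\zeta$. By Lemma C.1 and Arzelà–Ascoli, a subsequence converges in $C^\infty[0,2]$ to a nonzero function $\psi$ with the same derivative bounds.

Fix $j$ and put $h=\delta_N^{N/(j+1)}$. Then $h\to0$, and $jh\le\delta_N$ for large $N$. Comparing $\psi_N^{(j)}(0)$ with the $j$th forward difference quotient of step $h$ gives
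$$|\psi_N^{(j)}(0)|\le2^j\delta_N^Nh^{-j}+O_j(h)=O_j(h).$$
So $\psi$ vanishes to infinite order at 0. This contradicts quasi-analyticity. $\blacksquare$

Now fix $\mathcal C,\mathcal U,\epsilon$ and an integer $T$. Apply Lemma C.2 first $T$ times with $\delta=1/2$, choosing the tolerances backward from $\epsilon/64$, and then once with $\delta=\Delta t$. As in the proof of (6), this gives an integer $N$, independent of $\Delta t\le1/2$, with the following property. If $S_\Phi(x,\Delta t)\le\Delta t^N$, then $|\Phi|\le\epsilon/64$ along every trajectory from $x$ of duration at most $T$ that stays in $\mathcal C^1$.

Run Algorithm 1 with
$$\mathcal F=\mathcal F_M,\qquad a=\Delta t^{N+1},\qquad k=2N+4,\qquad\eta=\Delta t^k.$$
We check the conditions of Lemma A.2 for small $\Delta t$. Implied constants do not depend on $\Delta t$, $F$ or $x_0$.

- (E1) is immediate.
- Taylor's theorem gives $\rho=O(\Delta t^{2N+4})$, while $a^2\Delta t=\Delta t^{2N+3}$. This gives (E2).
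- Build $\phi$ as in Appendix A, using cells of diameter at most $\Delta t^{1/(2n)}$ and Taylor polynomials of degree $4n(N+2)$. The error is $O(\Delta t^{2N+4})\le a^2$, and both $D$ and $|c|$ are $O(\Delta t^{-1/2})$. This gives (E3).
- We have $\bar\tau=O(\Delta t^{1/2})\le e^{-T}\epsilon/64$, which gives (E4).

By Lemma A.2, $S_\Phi(x(\tau),\Delta t)\le2a\le\Delta t^N$ for every $\Phi$ in the supremum defining $\sigma$. The choice of $N$ and Lemma A.5 give $\sigma\le\epsilon/16$ on $\mathcal R_\infty$. Lemma A.1 then shows that the trajectory is safe. $\blacksquare$
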